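\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bool}{\boldsymbol{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}

\title{Computation in Superposition by Fingerprinting and Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network computes in superposition when it operates on more features than it has neurons. The main theorem of H\"anni, Mendel, Vaintrob and Chan states that an $s$-sparse boolean circuit of width $m$ and polynomial depth $L$ can be emulated, on almost all inputs, by a ReLU network of width $\tO(m^{2/3}s^2)$ and depth $2L$. We give a short, self-contained proof.

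We first show that one integer, the sum of random labels on the active wires, gives a weak vote on whether a set of gates contains an active gate. We then build a network whose layers alternately cast and count these votes. The argument treats all gate types and fan-outs alike, and no error passes between layers. It covers every input on which the circuit is sparse, at any depth. For constant sparsity and accuracy, it needs width only $O(\sqrt m\log m)$.
\end{abstract}

\section{Introduction}

When few features are active at once, a network can store many more features than it has neurons \citep{elhage}. \citet{hanni} asked whether it can also compute with them. Their main result (Theorem~8 of their paper) emulates an $s$-sparse circuit of width $m$ and polynomial depth $L$ with $2L$ ReLU layers of width $\tO(m^{2/3}s^2)$, outside a negligible fraction of inputs. For layers of AND gates and constant $s$, \citet{adler} reach width $O(\sqrt m\log m)$.

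Both proofs must deal with wires that feed many gates, since such wires spread interference widely. Both therefore split the circuit according to fan-out, use different constructions for different fan-out patterns, and then bound and remove the resulting noise. We give a construction in which these steps do not arise. It is analyzed one gate at a time, and gates are combined by a union bound, which is unaffected by shared inputs.

\begin{itemize}
\item In Section~\ref{sec:setup}, we fix the model and the parameters.
\item In Section~\ref{sec:votes}, we define fingerprints and votes, and prove the one estimate on which the construction rests (Lemma~\ref{lem:vote}).
\item In Section~\ref{sec:mlp}, we write down the network. It has error less than $\eps$ at width $O(s^2\sqrt{m/\eps}\log m)$, for $m^{-1/3}\le\eps\le 1/s$ (Theorem~\ref{thm:main}). Taking $\eps=m^{-1/3}$ gives the theorem of H\"anni et al., with no exceptional inputs and no bound on the depth (Corollary~\ref{cor:hanni}).
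\end{itemize}
The only outside facts we use are the Chernoff bound and Bertrand's postulate.

\section{Background and setup}\label{sec:setup}

\subsection{Notation and conventions}

We work in the model of \citet{hanni}. Implied constants are absolute, $\tO$ hides powers of $\log m$, and $m$ is larger than an absolute constant throughout.

\paragraph{Networks and linear representations}
A network of width $d$ is a composition of layers $z\mapsto\relu(Wz+w)$ on $\mathbb{R}^d$, and its depth is the number of layers. It receives $\bool\in\{0,1\}^m$ in the form $\Phi\bool$, where the $d\times m$ \emph{feature encoding} $\Phi$ is part of the construction. A layer \emph{$\eps$-linearly represents} a boolean vector if a fixed linear map of its activations differs from that vector by less than $\eps$ in each coordinate, on all inputs under consideration.

\paragraph{Sparse boolean circuits}
A circuit of width $m$ and depth $L$ is a composition $\C=\C_L\circ\dots\circ\C_1$, where each $\C_l\colon\{0,1\}^m\to\{0,1\}^m$ consists of $m$ arbitrary gates of fan-in at most two. Fan-out is unrestricted. We number the wires at each level by $[m]=\{0,\dots,m-1\}$ and identify a gate with its output wire. For an input $\bool$, let $S_l\subseteq[m]$ be the set of wires that are on after $l$ layers. The circuit is \emph{$s$-sparse on $\bool$} if $|S_l|\le s$ for $0\le l\le L$, where $s$ is a positive integer.

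By adding ignored inputs, we may assume that each gate $g$ reads a set $I_g$ of exactly two wires. We say that $g$ \emph{accepts} $K\subseteq I_g$ if it outputs $1$ when $K$ is the set of its inputs that are on. Thus a set $S$ of active wires turns $g$ on exactly when $g$ accepts $S\cap I_g$.

\subsection{Parameters and concentration}

Fix $\eps$ with $m^{-1/3}\le\eps\le1/s$, and put
\[
p=\frac1{2s},\qquad n=\Big\lceil \frac{\sqrt{m/\eps}}{s}\Big\rceil,\qquad q=70n,\qquad \theta=\lceil30s\ln m\rceil,\qquad R=\frac{5\theta}{p^2}.
\]
Here $p$ is a sampling rate, $q$ is the number of labels, $R$ is the number of voters, and $\theta$ is the voting threshold. A \emph{bucket} is a subset of $[m]$ of size at most $n$. Families of buckets may contain repeats. Since $s\le1/\eps\le m^{1/3}$, we have
\begin{equation}\label{eq:sizes}
n^2\ge m/s\ge m^{2/3},\qquad Rq=O\big(s^2\sqrt{m/\eps}\,\log m\big)=o(m^2).
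\end{equation}
We use the Chernoff bound in the following form (see Appendix~\ref{app:tools}). If $X$ is a sum of independent $\{0,1\}$-valued variables and $\tau>0$, then
\begin{equation}\label{eq:chernoff}
\Pr[X\ge\tau]\le e^{-\tau/6}\ \text{ if }\ee X\le\tau/2,
\qquad
\Pr[X\le\tau]\le e^{-\tau/6}\ \text{ if }\ee X\ge2\tau.
\end{equation}

\section{Fingerprints: a test for a single circuit layer}\label{sec:votes}

Our network will store one bit per bucket, recording whether the bucket contains an active wire. In this section we fix one circuit layer and show how to determine such a bit for a bucket of its gates.

\subsection{One fingerprint gives a weak vote}

A \emph{labeling} of the layer's input wires is a map $h\colon[m]\to\{0,\dots,q\}$. The wires in $T=\{k:h(k)\ne0\}$ are \emph{sampled}. In a \emph{random labeling}, each wire independently gets label $0$ with probability $1-p$, and a uniform label in $\{1,\dots,q\}$ otherwise.

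\begin{definition}[Fingerprints and votes]
The \emph{fingerprint} of $S\subseteq[m]$ is $h(S)=\sum_{k\in S}h(k)$. Its variant $\bar h(S)$ is the same sum with repeated labels counted only once. An integer $x$ \emph{votes for} a gate $g$ under $h$ if
\[
I_g\subseteq T\quad\text{and}\quad x=h(K)\ \text{ for some $K\subseteq I_g$ that $g$ accepts}.
\]
It votes for a bucket if it votes for some gate in that bucket.
\end{definition}

For example, $x$ votes for the AND of wires $k$ and $\ell$ when both are sampled and $x=h(k)+h(\ell)$. We allow two kinds of fingerprint because the network's linear input supplies $h(S)$, while its stored bits supply $\bar h(S)$.

\begin{lemma}[Weak votes]\label{lem:vote}
Fix a bucket $A$ of gates and a set $S$ of at most $s$ active wires. Let $h$ be a random labeling, and take either $x=h(S)$ or $x=\bar h(S)$. The probability that $x$ votes for $A$ is at least $2p^2/5$ if $S$ turns on some gate of $A$, and at most $p^2/10$ otherwise.
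\end{lemma}

\begin{proof}
Fix a gate $g$. A vote for $g$ requires $I_g\subseteq T$, which has probability $p^2$. Condition on this event, and consider two accidents.
\begin{itemize}
\item \emph{Two wires of $S\cap T$ have the same label.} The expected number of pairs of wires in $S\cap T$ is at most $1+2sp+(sp)^2/2<3$, so this has probability at most $3/q$.
\item \emph{$h(S)=h(K)$ for some $K\subseteq I_g$ other than $S\cap T$.} Fix $T$ and such a $K$. Some sampled wire lies in exactly one of $K$ and $S\cap T$. Given all the other labels, at most one value of its label produces equality. There are at most four sets $K$, so this has probability at most $4/q$.
\end{itemize}
An accident therefore has probability at most $7/q=1/(10n)$.

If there is no accident, then $x=h(S)$, and $x$ votes for $g$ exactly when $S\cap T$ is a subset of $I_g$ that $g$ accepts. Since $I_g\subseteq T$, this says that $g$ is on and no wire of $S\setminus I_g$ is sampled. The latter event has probability at least $1-sp=1/2$.

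Removing the conditioning, a gate that is on receives a vote with probability at least $p^2(1/2-1/10)$, and a gate that is off receives one with probability at most $p^2/(10n)$. The first claim is immediate. The second follows by a union bound over the at most $n$ gates of $A$.
\end{proof}

\subsection{Repeated votes are correct on every sparse input}

\begin{lemma}[Reliable votes]\label{lem:many}
Let $\A$ be a family of at most $m^2$ buckets of gates. There are labelings $h_1,\dots,h_R$ with the following properties.
\begin{enumerate}
\item[(a)] Every label class $h_r^{-1}(c)$ with $1\le c\le q$ is a bucket.
\item[(b)] Let $|S|\le s$ and $A\in\A$. Take $x_r=h_r(S)$ for all $r$, or $x_r=\bar h_r(S)$ for all $r$. Then the tally
\[
V_A=\#\{r: x_r\text{ votes for $A$ under }h_r\}
\]
exceeds $\theta$ if and only if $S$ turns on some gate of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose independent random labelings. By \eqref{eq:sizes}, each class in (a) has expected size $mp/q\le n/2$. By \eqref{eq:chernoff}, it is too large with probability at most $e^{-n/6}$.

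By Lemma~\ref{lem:vote}, $\ee V_A\ge2\theta$ if some gate of $A$ is on, and $\ee V_A\le\theta/2$ otherwise. So each instance of (b) fails with probability at most $e^{-\theta/6}\le m^{-5s}$. There are at most $(m+1)^s\le m^{2s}$ sets $S$. By \eqref{eq:sizes}, the total failure probability is at most
\[
Rq\,e^{-n/6}+2\cdot m^2\cdot m^{2s}\cdot m^{-5s}=o(1).\qedhere
\]
\end{proof}

\section{MLPs that emulate sparse boolean circuits}\label{sec:mlp}

\subsection{Reading features from buckets}

To recover individual wires linearly from bucket bits, we use the polynomial code of \citet{kautz}.

\begin{lemma}[Read-off buckets]\label{lem:read}
There is a family $\B$ of at most $18s^2\sqrt{m/\eps}$ buckets with the following property. For every wire $k$ and every $S$ with $|S|\le s$, the average of $\one[B\cap S\ne\emptyset]$ over the buckets $B\in\B$ containing $k$ differs from $\one[k\in S]$ by less than $\eps$.
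\end{lemma}

\begin{proof}
Put $t=\lfloor2s/\eps\rfloor+1\le3s/\eps$, and choose a prime $P$ between $3s\sqrt{m\eps}$ and $6s\sqrt{m\eps}$. Since $\eps\ge m^{-1/3}$, we have $P\ge t$ and $P^3\ge m$. Write $k=k_0+k_1P+k_2P^2$ in base $P$, and take the $tP$ sets
\[
B_{u,v}=\{k\in[m]: k_0+k_1u+k_2u^2\equiv v \pmod P\},\qquad 0\le u<t,\quad 0\le v<P.
\]
Within each set, $(k_1,k_2)$ determines $k_0$, so the set has size at most $\lceil m/P\rceil\le n$. Each wire lies in exactly $t$ sets. Two wires share at most two, because distinct polynomials of degree at most two agree at no more than two points. The average is thus $1$ if $k\in S$, and at most $2s/t<\eps$ otherwise.
\end{proof}

\subsection{Deep circuits via casting and counting votes}

\begin{theorem}[Emulation of sparse circuits]\label{thm:main}
Let $\C$ be a circuit of width $m$ and any depth $L\ge1$, and let $m^{-1/3}\le\eps\le1/s$. There are a feature encoding $\Phi$ and a network of depth $2L$ and width
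\[
d=O\big(s^2\sqrt{m/\eps}\,\log m\big)
\]
whose last layer, on input $\Phi\bool$, $\eps$-linearly represents $\C(\bool)$ for every $\bool$ on which $\C$ is $s$-sparse.
\end{theorem}

\begin{proof}
We choose a family $\A_l$ of buckets for each level, working backwards from $\A_L=\B$. Given $\A_l$, apply Lemma~\ref{lem:many} to the layer $\C_l$. Let $\A_{l-1}$ consist of $\B$ and the $Rq$ label classes from part (a). Each family has at most $Rq+|\B|\le m^2$ members, so the lemma applies at every step.

Let $\Phi$ be the incidence matrix of $\A_0$. The network's input then has coordinates $y^{(0)}_A=|A\cap S_0|$ for $A\in\A_0$. We show by induction that, for $l\ge1$, the bits
\[
y^{(l)}_A=\one[A\cap S_l\ne\emptyset],\qquad A\in\A_l,
\]
are linear functions of layer $2l$.

\emph{Layer $2l-1$ casts the votes.} Let $h_1,\dots,h_R$ be the labelings chosen for $\C_l$. The integers
\[
x_r=\sum_{c=1}^q c\cdot y^{(l-1)}_{h_r^{-1}(c)}
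\]
are linear functions of the preceding activations. They equal $h_r(S_0)$ when $l=1$, and $\bar h_r(S_{l-1})$ when $l>1$. Take the neurons $\relu(x_r-v)$ for $1\le r\le R$ and integers $-1\le v\le2q+1$. For integers $x$ and $v$,
\[
\one[x=v]=\relu(x-v+1)-2\,\relu(x-v)+\relu(x-v-1).
\]
The integers that vote for $A$ under $h_r$ form a subset of $\{0,\dots,2q\}$ that does not depend on the input. So each tally $V_A$ is a fixed sum of indicators $\one[x_r=v]$, and hence a linear function of this layer.

\emph{Layer $2l$ counts them.} For each $A\in\A_l$, take the neurons $\relu(V_A-\theta)$ and $\relu(V_A-\theta-1)$. Their difference is $\one[V_A>\theta]$, which equals $y^{(l)}_A$ by Lemma~\ref{lem:many}(b). This completes the induction.

Lemma~\ref{lem:read} now reads $\C(\bool)$ from layer $2L$ with error less than $\eps$. The input and all layers have dimension at most $d=R(2q+3)+2|\B|$, and we pad them with zeros to this size. The bound on $d$ follows from \eqref{eq:sizes} and Lemma~\ref{lem:read}.
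\end{proof}

\begin{corollary}[Theorem 8 of H\"anni et al., for all sparse inputs and depths]\label{cor:hanni}
For every $s\ge1$ and every circuit $\C$ of width $m$ and depth $L$, there are a feature encoding and a network of width $O(m^{2/3}s^2\log m)$ and depth $2L$ that $m^{-1/3}$-linearly represents $\C(\bool)$ for every $\bool$ on which $\C$ is $s$-sparse.
\end{corollary}

\begin{proof}
If $s\le m^{1/3}$, take $\eps=m^{-1/3}$ in Theorem~\ref{thm:main}. Otherwise the width bound allows $3m$ neurons, and we can compute the circuit directly from the identity encoding. A gate on wires $k,\ell$ is an affine function of $\relu(\bool_k)$, $\relu(\bool_\ell)$ and $\relu(\bool_k+\bool_\ell-1)$, and a second layer stores its value.
\end{proof}

The original statement leaves $\eps$ unspecified. Corollary~\ref{cor:hanni} covers every fixed $\eps>0$. It also matches the error $\tO(s/\sqrt d)$ that H\"anni et al.\ state for their AND layer, which is $\tO(m^{-1/3})$ at this width.

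\section{Related Work}

The model and the theorem are due to \citet{hanni}, as is the plan of alternating a computing layer with a rounding layer. Their proof decomposes the graph of gates into degree-balanced pieces, constructs an approximate AND layer for each, and gives a separate interference and collision analysis for error correction.

The closest other work is that of \citet{adler}, who first obtained the $O(\sqrt m\log m)$ width, along with lower bounds. They compute pairwise ANDs exactly, in a constant number of layers that can be chained, and they restore sparse binary codes by thresholding, as we do. They use separate algorithms for gates with two low-fan-out inputs, two high-fan-out inputs, or one of each, and they subdivide the last case further. Their width grows exponentially with $s$. Here Lemma~\ref{lem:vote} replaces these cases, includes non-monotone gates, and gives polynomial dependence on $s$.

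\citet{daniely} evaluate sparse polynomials from hashed sketches, and \citet{li} find sharp dimension thresholds for reading gates from a Gaussian encoding. In these works each monomial or gate has a unit of its own. \citet{shi} survey the area.

Our tools are classical. The stored bits form a Bloom filter \citep{bloom}, and Lemma~\ref{lem:read} is the code of \citet{kautz}. Sampling to isolate a few elements is familiar from \citet{valiant} and from cover-free families \citep{stinson}. Hashing a set by combining random labels goes back at least to \citet{zobrist}, and \citet{pagh} hashes pairs by adding hash values. Repeating a randomized test until one choice works for all inputs is the argument of \citet{adleman}. Our contribution is to combine these tools into the vote of Section~\ref{sec:votes} and its two-layer implementation.

\section{Discussion}

\subsection{Summary}
Emulating a sparse circuit reduces to one question: does a given small set of gates contain one that is on? A random fingerprint gives a weak answer, and counting votes makes the answer exact. These exact answers supply the fingerprints for the next layer, so depth plays no part in the estimates. For constant $s$ and $\eps$, a network of width $d$ emulates circuits of width $\Omega(d^2/\log^2d)$.

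\subsection{Takeaways for mechanistic interpretability}
Since $\B$ belongs to every family $\A_l$, layer $2l$ of our network $\eps$-linearly represents all the wires at level $l$. Yet the following layer never reads the neurons belonging to $\B$. This is a concrete example, in line with a caution of \citet{hanni}, in which an accurate linear probe uses directions that have no effect on the output.

\subsection{Limitations and future work}
Our result concerns the existence of weights. These are integers of size $O(d)$ in the hidden layers, and the construction relies on exact fingerprints. We make no claim about noisy activations or about what training finds, and we do not reprove the single-layer and random-initialization results of H\"anni et al. At $\eps=1/s$ our width is $O(s^{5/2}\sqrt m\log m)$. We do not know the best possible dependence on $s$.

\section*{Impact Statement}
This paper simplifies a proof about an idealized model of neural computation. We foresee no direct societal effects.

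\appendix
\section{Statistical tools}\label{app:tools}

We check the constants in \eqref{eq:chernoff}. Write $\mu=\ee X$. Independence and the inequality $1+z\le e^z$ give $\ee\,2^X\le e^{\mu}$ and $\ee\,2^{-X}\le e^{-\mu/2}$. By Markov's inequality, $\Pr[X\ge\tau]\le(\sqrt e/2)^\tau$ when $\mu\le\tau/2$, and $\Pr[X\le\tau]\le(2/e)^\tau$ when $\mu\ge2\tau$. Both bases are less than $e^{-1/6}$.

\end{document}
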